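\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\m}{\mathbf m}
\newcommand{\e}{\mathbf e}
\newcommand{\bv}{\mathbf v}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Sequential Aggregation Method for Nonparametric Autoregression without Stability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the varying coefficient $S$ of a first order autoregression under quadratic risk. No bound on $S$ is imposed, so the process may pass through stable, unit root and explosive periods. The noise is only required to have four moments. We construct sequential estimators with a feedback rule and aggregate $\nu$ linear smoothers of them. The resulting procedure satisfies a non asymptotic oracle inequality with leading constant one and a remainder of order $(1+\ln\nu)/n$, for the usual and for the robust risk. This order is shown to be optimal. We also find the exact local minimax constant, which the procedure attains adaptively. It is determined by the integral of $1-S^2$ over the times at which all earlier explosions have died out.
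\end{abstract}

\section{Introduction}

Consider the nonparametric autoregressive model
\begin{equation}\label{model}
y_k=S(k/n)\,y_{k-1}+\xi_k,\qquad 1\le k\le n,
\end{equation}
where $y_0$ is a constant and the $\xi_k$ are i.i.d.\ with mean $0$, variance $1$ and unknown law $p$. We wish to recover the function $S:[0,1]\to\mathbb R$ from one trajectory. Any other interval reduces to $[0,1]$ by an affine change of variable. An estimator $\wt S$ is judged by its quadratic and robust risks
$$
\cR_p(\wt S,S)=\E_{p,S}\|\wt S-S\|^2,\qquad
\cR^*(\wt S,S)=\sup_{p\in\cP}\cR_p(\wt S,S),
$$
where $\|\cdot\|$ is the norm of $\mathbf L_2[0,1]$ and $\cP$ is a class of noise laws. We write $|\cdot|_*$ for the uniform norm.

For stable models, convergence rates were studied in \cite{DNS,MPR}, adaptive pointwise estimation in \cite{Ar,AP}, and aggregation of predictors in \cite{GRS}. Our starting point is the theorem of Arkoun, Brua and Pergamenshchikov \cite[Theorem 5.4]{ABP}. They select one of $\nu$ weighted least squares estimators $(\wh S_\lambda)_{\lambda\in\Lambda}$ and prove that, for $0<\delta\le1/12$,
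\begin{equation}\label{old}
\cR^*(\wh S_*,S)\le\frac{(1+4\delta)(1+\delta)^2}{1-6\delta}
\min_{\lambda\in\Lambda}\cR^*(\wh S_\lambda,S)+\frac{n^{o(1)}}{\delta n}.
\end{equation}
Their conditions are sub-Gaussian noise with a density, $\nu=n^{o(1)}$, and
\begin{equation}\label{stab}
|S|_*\le1-\epsilon,\qquad |\dot S|_*\le L .
\end{equation}
In \cite{ABP2} the same authors deduce from \eqref{old} that, still under \eqref{stab}, the minimax risk over Sobolev balls is given by Pinsker's constant \cite{Pi} with noise intensity $\int_0^1(1-S^2)$. These two papers contain the strongest results on this problem that we know of. Andrews and Li \cite{AL} allow unit root periods, but not explosive ones, and are mainly concerned with asymptotic inference at a point.

Our goal is to remove the stability condition and, at the same time, to bring both terms of \eqref{old} to their optimal form. We construct a procedure such that, for every $S$ with $\|\dot S\|<\infty$, every $y_0$ and every $\nu$,
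\begin{equation}\label{new}
\cR^*(\wh S_*,S)\le\min_{\lambda\in\Lambda}\cR^*(\wh S_\lambda,S)
+\frac{C\ln\nu+C_\m(1+\|S\|^2+\|\dot S\|^2)}{n}.
\end{equation}
Here $C$ is absolute, and $C_\m$ depends only on a bound $\m$ for $\E\xi_1^4$, which the procedure does not use. The estimators $\wh S_\lambda$ in \eqref{new} are smoothers of new sequential estimators, and all the weights of \cite{ABP} are allowed. We show that $\ln\nu/n$ cannot be improved. We then use \eqref{new} to obtain the Pinsker constant without stability. In this constant the integral of $1-S^2$ is taken over a set $D_S$ which depends on the whole past of $S$ and may be much smaller than $\{|S|<1\}$.

As in \cite{ABP}, we first pass to a regression model with $[\sqrt n]$ observations by means of sequential estimators. Stopping at a threshold goes back to Borisov and Konev \cite{BK} and to Lai and Siegmund \cite{LS}; a weighted version for a constant coefficient is given in \cite{KP}. In \cite{ABP} the threshold is computed from a pilot estimate of the stationary variance $1/(1-S^2)$, which has no meaning when $|S|\ge1$. We keep the threshold nonrandom and adjust the weights of the observations by feedback.

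In the second step we replace selection by $Q$-aggregation \cite{DRZ,DRXZ}, in the form given by Bellec \cite{Be}. He obtained leading constant one and a logarithmic remainder for i.i.d.\ Gaussian and sub-Gaussian errors. Our regression errors are dependent, have only four moments, and have random variances that may be arbitrarily small. We handle them by a Skorokhod embedding and an exponential inequality for quadratic forms.

Section \ref{s2} lists the conditions. Sections \ref{s3} and \ref{s4} describe the two steps of the procedure, and Section \ref{s5} states the results. The regression noise is studied in Section \ref{s6}. The proofs are in Section \ref{s7}, and auxiliary tools are collected in the Appendix.

\section{Main Conditions}\label{s2}

Throughout, $n\ge2$ and $C$ denotes absolute constants. We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|_{\rm op}$ for the operator norm and $[\cdot]$ for the integer part. We put
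$$
s_k=S(k/n),\qquad \Pi_{j,k}=\prod_{i=j+1}^ks_i,\qquad \cF_k=\sigma\{\xi_1,\dots,\xi_k\}.
$$
For $\m\ge1$, let $\cP$ be the class of all laws with
$$
\E\xi_1=0,\qquad \E\xi_1^2=1,\qquad \E\xi_1^4\le\m .
$$
A density is not required. The standard Gaussian law $p_0$ is in $\cP$ when $\m\ge3$.

The function $S$ is any bounded Borel function. Let $d=[\sqrt n]$ and $\Delta_l=((l-1)/d,l/d]$ for $1\le l\le d$. We measure the regularity of $S$ by
$$
V_n(S)=d\sum_{l=1}^d o_l^2,\qquad o_l=\sup_{\Delta_l}S-\inf_{\Delta_l}S .
$$
If $S$ is absolutely continuous, then $V_n(S)\le\|\dot S\|^2$ by the Cauchy--Schwarz inequality.

For continuous $S$, let $D_S$ be the set of $x\in(0,1)$ such that
$$
\int_u^x\ln|S(t)|\,dt\le0\quad\text{for every $u\in[0,x)$ for which $S$ has no zero in $[u,x]$.}
$$
This set is closed in $(0,1)$, and $|S|\le1$ on it. We define the noise intensity by
\begin{equation}\label{gamma}
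\gamma_*(S)=\int_{D_S}(1-S^2(x))\,dx .
\end{equation}
If $|S|_*\le1$, then $D_S=(0,1)$.

\section{Passage to a regression model}\label{s3}

Let $I_l=\{k:k/n\in\Delta_l\}$ and
$$
n_*=[n/d],\qquad N=[n^{1/12}],\qquad K=N^3,\qquad H=\max(n_*-3K,\;n_*/2).
$$
Then $|I_l|\in\{n_*,n_*+1\}$ and $K^2\le d\le n_*$. The numbers $d$, $n_*$ and $H$ are all of order $\sqrt n$, and $dH/n\to1$. For $n\ge36$ we have $H=n_*-3K$.

In each block $I_l$ we define recursively
\begin{equation}\label{queue}
\chi_k=\min(y_{k-1}^2,K),\qquad
Q_{l,k}=\sum_{j\in I_l,\,j<k}(1-c_j\chi_j),\qquad
c_k=\min\Big(\frac{Q_{l,k}}K,\,2\Big).
\end{equation}
Since $c_k\chi_k\le Q_{l,k}$, all these quantities are nonnegative. The rule can be read as a queue. One unit of weight arrives at each step, observation $k$ absorbs the amount $c_k\chi_k$, and the gain $c_k$ grows with the backlog $Q_{l,k}$. We stop as soon as the absorbed weight reaches $H$ and reduce the last term accordingly. Thus, for $k\in I_l$, we set
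$$
a_k=\min\Big(c_k\chi_k,\ \Big(H-\sum_{j\in I_l,\,j<k}c_j\chi_j\Big)_+\Big),\qquad
v_k=\frac{a_k}{Hy_{k-1}},
$$
with $v_k=0$ if $y_{k-1}=0$. The sequential estimator on $\Delta_l$ is $Y_l=\sum_{k\in I_l}v_ky_k$.

Each $v_k$ is $\cF_{k-1}$-measurable. With $f_l=d\int_{\Delta_l}S$, we obtain the regression model
\begin{equation}\label{reg}
Y_l=f_l+\eta_l+\varpi_l,\qquad
\eta_l=\sum_{k\in I_l}v_k\xi_k,\qquad
\sigma_l^2=\sum_{k\in I_l}v_k^2,
\end{equation}
where $\varpi_l=H^{-1}\sum_{k\in I_l}a_ks_k-f_l$ and the $\sigma_l^2$ are observed.

Put $c_l^*=\max_{k\in I_l}c_k$ and $g(y)=\min(|y|,K/|y|)$. The function $g$ is $1$-Lipschitz and bounded by $\sqrt K$. From $a_k\le c_k\chi_k$ and $\sum_{k\in I_l}a_k\le H$ we get
\begin{equation}\label{basic}
H|v_k|\le c_k\,g(y_{k-1}),\qquad (Hv_k)^2\le c_ka_k,\qquad H\sigma_l^2\le c_l^*\le2 .
\end{equation}
Finally, let
$$
\e_n(\ve)=n^2\exp\Big(-\frac{N\ve^4}{1458\,\m^2}\Big),\qquad \e_n=\e_n(1/2).
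$$
The first proposition shows that the gain adapts to the local size of $S$.

\begin{proposition}\label{p1}
Let $q\in\{1,\dots,N\}$, $0<\ve\le1/2$ and $0\le b\le1$, and suppose that $|s_k|\ge b$ for all $k\in I_l$. Put $\bv=1+b^2+\dots+b^{2(q-1)}$. Then, for any $y_0$ and $p\in\cP$, with probability at least $1-\e_n(\ve)$,
$$
\sum_{k\in I_l}a_k=H\qquad\text{and}\qquad c_l^*\le\frac1{(1-\ve)\bv}+\frac1N .
$$
\end{proposition}

\begin{proposition}\label{p2}
For any $S$, $y_0$ and $p\in\cP$,
$$
\frac1d\,\E_{p,S}|\varpi|^2\le C\Big(\frac{V_n(S)}n+\|S\|^2\e_n\Big),\qquad
\E_{p,S}\sum_{k=1}^nv_k^4\le\frac Cn\big(\m+V_n(S)+K\e_n\big).
$$
\end{proposition}

\begin{proposition}\label{p3}
Let $\m$ be fixed, $p_n\in\cP$ and $|S_n-S|_*\to0$, where $S$ is continuous. Then
$$
\limsup_{n\to\infty}\frac Hd\sum_{l=1}^d\E_{p_n,S_n}\sigma_l^2\le\gamma_*(S).
$$
\end{proposition}

\section{Model aggregation}\label{s4}

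Let $(A_\lambda)_{\lambda\in\Lambda}$ be a family of $\nu$ nonrandom symmetric $d\times d$ matrices with eigenvalues in $[0,1]$. They need not commute. We denote by $\wh S_\lambda$ the step function equal to $(A_\lambda Y)_l$ on $\Delta_l$. The weighted least squares estimators of \cite{ABP} correspond to matrices that are diagonal in one orthonormal basis.

In particular, let $\lambda(j)\in[0,1]$ be an even function of the integer $j$. The \emph{trigonometric smoother} $A_\lambda$ is the circulant matrix with eigenvalue $\lambda(j)$ on the vector $(e^{2\pi \mathrm ijl/d})_{l\le d}$, for $-d/2<j\le d/2$. We write $|\lambda|^2$ for the sum of $\lambda^2(j)$ over these $j$.

For a probability vector $\alpha=(\alpha_\lambda)_{\lambda\in\Lambda}$, put $A_\alpha=\sum_\lambda\alpha_\lambda A_\lambda$. Our cost function is that of \cite{Be}, with the random variances $\sigma_l^2$ in place of a constant one:
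$$
J(\alpha)=|Y-A_\alpha Y|^2+2\sum_{l=1}^d(A_\alpha)_{ll}\,\sigma_l^2
+\frac12\sum_{\lambda\in\Lambda}\alpha_\lambda|A_\lambda Y-A_\alpha Y|^2 .
$$
It equals $\frac12|A_\alpha Y|^2$ plus an affine function of $\alpha$, so its minimization over the simplex is a convex quadratic problem. For a minimizer $\wh\alpha$ we set
\begin{equation}\label{proc}
\wh f=A_{\wh\alpha}Y,\qquad \wh S_*=\sum_{l=1}^d\wh f_l\,\mathbf 1_{\Delta_l}.
\end{equation}
The vector $\wh f$ does not depend on the choice of the minimizer.

\section{Main results}\label{s5}

We begin with a general regression model. In contrast with \cite[Theorem 5.1]{ABP}, the variances need no lower bound.

\begin{theorem}\label{t1}
Let $Y$ have the form \eqref{reg}, where $p\in\cP$, $f\in\mathbb R^d$ is nonrandom, $(I_l)$ is any partition of $\{1,\dots,n\}$, each $v_k$ is $\cF_{k-1}$-measurable and $\varpi$ is $\cF_n$-measurable. Suppose that $\max_l\sigma_l^2\le\sigma_*^2$ for a constant $\sigma_*>0$. Then
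$$
\E|\wh f-f|^2\le\min_{\lambda\in\Lambda}\E|A_\lambda Y-f|^2+165\,\sigma_*^2\ln\nu
+\frac{44\,\m}{\sigma_*^2}\,\E\sum_{k=1}^nv_k^4+38\,\E|\varpi|^2 .
$$
\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{t2}
In the model \eqref{model}, for any $n\ge2$, any $y_0$, any bounded Borel function $S$, any finite family $\Lambda$ and any $p\in\cP$, the procedure \eqref{proc} satisfies
$$
\cR_p(\wh S_*,S)\le\min_{\lambda\in\Lambda}\cR_p(\wh S_\lambda,S)+\frac{\mathbf B_n}n,
\qquad
\cR^*(\wh S_*,S)\le\min_{\lambda\in\Lambda}\cR^*(\wh S_\lambda,S)+\frac{\mathbf B_n}n,
$$
where
$$
\mathbf B_n=C\Big(\ln\nu+\m^2+\m V_n(S)+(\m+\|S\|^2)\,n\e_n\Big).
$$
\end{theorem}

For fixed $\m$ the sequence $n\e_n$ tends to zero, so \eqref{new} follows. It also tends to zero when $\m=n^{o(1)}$, which covers the growing noise classes of \cite{ABP}. We have not tried to optimize the constants.

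\begin{remark}
Under the conditions of \cite{ABP}, Theorem \ref{t1} applies to the sequential estimators of that paper as well. They have the form \eqref{reg} with $\sigma_*^2=Cn^{-1/2}$. On the event $\Gamma$ defined there, $|v_k|\le\sigma_*^2|y_{k-1}|$ and $|\varpi_l|\le CL/d+\sigma_*^2\max_ky_k^2$, while $\varpi=-f-\eta$ outside $\Gamma$. By \cite[Propositions 3.2 and 3.3]{ABP}, $\P(\Gamma^c)$ decays faster than any power of $n$ and $\E\max_ky_k^4\le n^{o(1)}$. Hence, for the risk $\cR_p$, aggregation of their own estimators gives leading constant one and remainder $(C\ln\nu+n^{o(1)})/n$.
\end{remark}

The order $\ln\nu/n$ is optimal for $\ln\nu\le n^{1/3}$, even in stable Gaussian models. The corresponding fact for Gaussian regression is \cite[Proposition 2.1]{Be}.

\begin{theorem}\label{t3}
Let $y_0=0$. There are absolute constants $c,\nu_0,n_0>0$ such that, for all $\nu\ge\nu_0$ and $n\ge n_0$, some family of at most $\nu$ trigonometric smoothers satisfies
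$$
\inf_{\wt S}\ \sup_{|S|_*\le1/2,\ \|\dot S\|\le1}
\Big(\cR_{p_0}(\wt S,S)-\min_{\lambda\in\Lambda}\cR_{p_0}(\wh S_\lambda,S)\Big)
\ge c\,\frac{\min(\ln\nu,\,n^{1/3})}n ,
$$
where the infimum is over all estimators.
\end{theorem}

It remains to show that the oracle in Theorem \ref{t2} is itself efficient. As in \cite{ABP}, we take Pinsker weights that equal one at low frequencies:
\begin{equation}\label{weights}
\lambda_{\beta,\omega}(j)=\mathbf 1_{\{|j|\le\ln n\}}+(1-|j/\omega|^\beta)_+\mathbf 1_{\{|j|>\ln n\}},
\qquad \beta,\omega\in\{1,\dots,d\}.
\end{equation}
Here $\nu\le n$. For an integer $\beta\ge1$, let $W_\beta$ be the space of $1$-periodic functions with $S^{(\beta-1)}$ absolutely continuous and $\|S^{(\beta)}\|<\infty$. We use the local minimax setting of Golubev \cite{Go}. For $S_0\in W_\beta$ and $r,\delta>0$, put
\begin{gather*}
U_\delta=\big\{S\in W_\beta:\ \|S^{(\beta)}-S_0^{(\beta)}\|^2\le r,\ |S-S_0|_*\le\delta\big\},\\
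\mathbf l_*=\big((2\beta+1)r\big)^{1/(2\beta+1)}
\Big(\frac{\beta\,\gamma_*(S_0)}{\pi(\beta+1)}\Big)^{2\beta/(2\beta+1)} .
\end{gather*}

\begin{theorem}\label{t4}
Fix $\m\ge3$ and $y_0$. For every $\beta\ge1$, $r>0$ and $S_0\in W_\beta$, the procedure \eqref{proc} with the weights \eqref{weights} satisfies
\begin{equation}\label{up}
\lim_{\delta\to0}\limsup_{n\to\infty}\,n^{2\beta/(2\beta+1)}\sup_{S\in U_\delta}\cR^*(\wh S_*,S)\le\mathbf l_* .
\end{equation}
Conversely, for every $\delta>0$,
\begin{equation}\label{low}
\liminf_{n\to\infty}\,n^{2\beta/(2\beta+1)}\inf_{\wt S}\sup_{S\in U_\delta}\cR_{p_0}(\wt S,S)\ge\mathbf l_* .
\end{equation}
\end{theorem}

\begin{remark}
For stable $S_0$ we recover the constant of \cite{ABP2}. In general $\gamma_*(S_0)$ differs from $\int_0^1(1-S_0^2)_+$. For example, $S_0(x)=e^{\sin2\pi x}$ is less than one on half of the interval, yet $D_{S_0}$ is empty. Its time reversal $e^{-\sin2\pi x}$ has $D_{S_0}=(0,1/2]$ and a positive constant. When $\gamma_*(S_0)=0$, the theorem says that the normalized risk vanishes in the limit; we do not determine the exact rate in that case.
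\end{remark}

\section{Properties of the regression model \eqref{reg}}\label{s6}

In this section we work under the conditions of Theorem \ref{t1}, with $\sigma_*^2=1/2$. We show that $\eta$ is close to a vector $u$ with Gaussian type exponential moments.

Only the law of $(\xi_k)$ matters. By Proposition \ref{sk} we may therefore assume that $\xi_k=W_{t_k}-W_{t_{k-1}}$, where $W$ is a Brownian motion and the durations $\tau_k=t_k-t_{k-1}$ have mean one. The processes
$$
M^l_t=\sum_{k\in I_l}v_k\,(W_{t\wedge t_k}-W_{t\wedge t_{k-1}}),\qquad 1\le l\le d,
$$
are continuous square integrable martingales with zero mutual brackets. The terminal value of $M^l$ is $\eta_l$, and its total bracket is $T_l=\sum_{k\in I_l}v_k^2\tau_k$. We stop each $M^l$ when its bracket reaches $1$, and call $u_l$ the terminal value of the stopped process. Put
$$
D=\operatorname{diag}(T_l\wedge1),\qquad
\kappa=\operatorname{Var}(\tau_1)\,\E\sum_kv_k^4\le4\m\,\E\sum_kv_k^4 .
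$$

\begin{proposition}\label{p4}
We have $\E|\eta-u|^2=\E\sum_l(T_l-1)_+\le\kappa/2$. Moreover, for any nonrandom numbers $b_{\lambda,l}\in[-1,1]$,
$$
\E\max_{\lambda\in\Lambda}\sum_{l=1}^db_{\lambda,l}\,(T_l\wedge1-\sigma_l^2)\le\ln\nu+\frac{3\kappa}2 .
$$
\end{proposition}

\begin{proof}
The equality is the It\^o isometry. Since $\sigma_l^2\le1/2$ and $(z-1/2)_+\le z^2/2$, we have $(T_l-1)_+\le(T_l-\sigma_l^2)^2/2$. Now $T_l-\sigma_l^2$ is the sum over $I_l$ of the martingale differences $x_k=v_k^2(\tau_k-1)$, and $\E\sum_kx_k^2=\kappa$. This proves the first bound.

For the second we use, as in \cite{BT}, the inequality $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$. Let $\E_{k-1}$ denote conditional expectation given the Brownian past at time $t_{k-1}$, and let $R=\frac12\sum_k(x_k^2+\E_{k-1}x_k^2)$. Successive conditioning gives
$$
\E\exp\Big(\sum_lb_{\lambda,l}(T_l-\sigma_l^2)-R\Big)\le1 .
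$$
By Jensen's inequality, for any random variables $Z_\lambda$ and any $a>0$,
\begin{equation}\label{max}
\max_\lambda\E e^{Z_\lambda/a}\le1\quad\Longrightarrow\quad\E\max_\lambda Z_\lambda\le a\ln\nu .
\end{equation}
Since $\E R=\kappa$, we get $\E\max_\lambda\sum_lb_{\lambda,l}(T_l-\sigma_l^2)\le\ln\nu+\kappa$. Replacing $T_l$ by $T_l\wedge1$ costs at most $\kappa/2$.
\end{proof}

\begin{proposition}\label{p5}
For any $h\in\mathbb R^d$ we have $\E e^{\langle h,u\rangle}\le e^{|h|^2/2}$. For any symmetric matrix $A$ with $\|A\|_{\rm op}<1$,
\begin{equation}\label{quad}
\E\exp\Big\{\frac12\Big(\langle u,Au\rangle-\tr(AD)-\frac{|Au|^2}{1-\|A\|_{\rm op}}\Big)\Big\}\le1 .
\end{equation}
\end{proposition}

\begin{proof}
The variable $\langle h,u\rangle$ is the terminal value of a continuous martingale with bracket at most $|h|^2$, which gives the first claim.

For $x\in\mathbb R^d$ and $\Theta=\operatorname{diag}(\theta_l)$ with $0\le\theta_l\le1$, put
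$$
P=(I+A\Theta)^{-1}A,\qquad F(x,\Theta)=\det(I+A\Theta)^{-1/2}\exp\big(\tfrac12\langle x,Px\rangle\big).
$$
For positive definite $A$ this is the function of the method of mixtures \cite{PLS}, but the following computation does not need positivity. The matrix $P=A-A\Theta A+\cdots$ is symmetric. With $(e_l)$ the canonical basis,
$$
\partial_{\theta_l}P=-Pe_le_l'P,\qquad \partial_{\theta_l}\ln\det(I+A\Theta)=P_{ll}.
$$
Hence
$$
\partial_{\theta_l}F=-\tfrac12\big(P_{ll}+(Px)_l^2\big)F=-\tfrac12\,\partial^2_{x_l}F .
$$
By It\^o's formula, $F$ evaluated at the stopped martingales and their brackets is a positive local martingale starting from $1$. Thus $\E F(u,D)\le1$. Finally,
$$
\ln\det(I+AD)=\ln\det(I+D^{1/2}AD^{1/2})\le\tr(AD),
$$
and at $\Theta=D$ we have $P=A-AD(I+AD)^{-1}A$, where $\|D(I+AD)^{-1}\|_{\rm op}\le(1-\|A\|_{\rm op})^{-1}$. So $F(u,D)$ dominates the exponential in \eqref{quad}.
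\end{proof}

\section{Proofs}\label{s7}

\subsection{Proof of Proposition \ref{p1}}

We may assume that $\e_n(\ve)<1$. Then $N\ve^4\ge1458\,\m^2$, so that $n\ge36$, $N\ve\ge3$ and $M:=18\m/\ve\le N$. Put $\zeta_k=\min(y_{k-1}^2/\bv,M)$. Since $\bv M\le N^2\le K$, we have $\chi_k\ge\bv\zeta_k$.

Suppose that $k$ and $k-q$ are in $I_l$. Then $y_{k-1}$ is the sum of an $\cF_{k-q-1}$-measurable variable and of $\sum_{j=k-q}^{k-1}\Pi_{j,k-1}\xi_j$. The latter sum is independent of $\cF_{k-q-1}$, has variance at least $\bv$, and has fourth moment at most $3\m$ times its squared variance. Lemma \ref{trunc}, applied to the standardized sum, gives
$$
\E(\zeta_k\mid\cF_{k-q-1})\ge1-6\m/M=1-\ve/3 .
$$
Take an arithmetic progression in $I_l$ with difference $q$ and $r\ge N$ terms, and apply the Azuma--Hoeffding inequality to all its terms but the first. Outside an event of probability
$$
\exp\Big(-\frac{2(r\ve/3)^2}{rM^2}\Big)\le\exp\Big(-\frac{N\ve^4}{1458\,\m^2}\Big),
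$$
the sum of the $\zeta_k$ along the progression is at least $(r-1)(1-\ve/3)-r\ve/3\ge r(1-\ve)$. There are at most $n^2$ such progressions, and every interval of at least $N^2$ integers in $I_l$ is a disjoint union of $q$ of them. Put $\bar c=1/((1-\ve)\bv)\le2$. With probability at least $1-\e_n(\ve)$ we therefore have
\begin{equation}\label{windows}
\bar c\sum_{i\in J}\chi_i\ge|J|\quad\text{for all intervals $J\subset I_l$ with $|J|\ge N^2$.}
\end{equation}

Assume \eqref{windows}. Let $k\in I_l\cup\{1+\max I_l\}$ satisfy $Q_{l,k}>\bar cK$. Let $j<k$ be the last index of $I_l$ with $Q_{l,j}\le\bar cK$; it exists because the backlog starts from zero. Then $c_i\ge\bar c$ for $j<i<k$, and
$$
Q_{l,k}\le\bar cK+1+\sum_{j<i<k}(1-\bar c\chi_i)\le\bar cK+N^2 ,
$$
since the sum either has fewer than $N^2$ terms or is nonpositive. It follows that $c_l^*\le\bar c+1/N$. At the end of the block we get $\sum_{k\in I_l}c_k\chi_k\ge n_*-3K=H$, that is, $\sum_{k\in I_l}a_k=H$. \qed

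\subsection{Proof of Proposition \ref{p2}}

Since $a_k\ge0$ and $\sum_{I_l}a_k\le H$, we have $|\varpi_l|\le o_l+|f_l|\mathbf 1_{\{\sum_{I_l}a_k<H\}}$. The first bound follows from Proposition \ref{p1} with $q=1$ and $b=0$, and from $|f|^2\le d\|S\|^2$.

For the second bound put $X_l=\sum_{k\in I_l}(Hv_k)^4$. By \eqref{basic},
\begin{equation}\label{X}
X_l\le KH(c_l^*)^3\le8KH,\qquad X_l\le(c_l^*)^4\sum_{k\in I_l}g^4(y_{k-1}).
\end{equation}
At most $N^2V_n(S)/d$ blocks have $o_l>1/N$. As $N^5\le d$, together they contribute at most $8HV_n(S)$ to $\sum_lX_l$.

Now let $o_l\le1/N$ and $b^+=\max_{k\in I_l}|s_k|$. We distinguish two cases:
\begin{itemize}
\item[(a)] if $b^+\ge1-1/N$, we take $q=N$;
\item[(b)] otherwise we take $q=\lceil1/(1-b^+)\rceil\le N$, so that $1-2/q\le b^+\le1-1/q$.
\end{itemize}
In both cases $|s_k|\ge b:=(1-3/q)_+$ on $I_l$. The corresponding $\bv$ is at least $q/7$. This is clear for $q\le3$, and for $q>3$ we have $\bv=(1-b^{2q})/(1-b^2)\ge(1-e^{-6})q/6$. By Proposition \ref{p1}, $c_l^*\le15/q$ outside an event of probability at most $\e_n$. In case (a), \eqref{X} then gives $\E X_l\le15^3H+8KH\e_n$.

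In case (b), let $k_0=\min I_l$ and write $y_{k-1}=h_k+z_k$ with $h_k=\Pi_{k_0-1,k-1}\,y_{k_0-1}$. Minkowski's inequality gives $\E z_k^4\le\m q^4$. The variable $y_{k_0-1}$ may be very large, but $|h_{k+1}|\le(1-1/q)|h_k|$. Hence $g(h_k)$ increases geometrically while $|h_k|>\sqrt K$ and decreases geometrically afterwards. Since $g\le\sqrt K$,
$$
\sum_{k\in I_l}g^4(h_k)\le2K^2\sum_{i\ge0}(1-1/q)^{4i}\le2K^2q\le2n_*q .
$$
From $g(y_{k-1})\le g(h_k)+|z_k|$ we get $\E\sum_{I_l}g^4(y_{k-1})\le C\m n_*q^4$. By \eqref{X}, $\E X_l\le C\m n_*+8KH\e_n$.

Summing over $l$ gives $\E\sum_lX_l\le Cn(\m+V_n(S)+K\e_n)$. It remains to divide by $H^4\ge n^2/C$. \qed

\subsection{Proof of Proposition \ref{p3}}

For $x\in(0,1)$, let $l=l_n(x)$ be the index with $x\in\Delta_l$. Since $H\sigma_l^2\le2$, by Fatou's lemma it is enough to prove that
$$
\limsup_{n\to\infty}H\,\E\sigma_l^2\le(1-S^2(x))\mathbf 1_{D_S}(x).
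$$

Let $x\in D_S$. Fix $q$ and $\ve$, and put $b=(1-\ve)|S(x)|<1$. For large $n$ we have $|S_n|\ge b$ on $\Delta_l$. By \eqref{basic} and Proposition \ref{p1}, the upper limit is at most $1/((1-\ve)\bv)$. Letting $q\to\infty$ and then $\ve\to0$ gives $1-S^2(x)$.

Let $x\notin D_S$. There is $u<x$ such that $S$ has no zero in $[u,x]$ and $\int_u^x\ln|S|>0$. By convergence of Riemann sums, there is $c>0$ such that for large $n$ the products formed with $S_n$ satisfy
$$
|\Pi_{j,k-1}|\ge e^{cn}\ge2n\qquad\text{for } k\in I_l,\quad u<j/n\le u+c .
$$
Lemma \ref{trunc} with $M=16\m$ gives $7/8\le1/4+16\m\,\P(|z+\xi_1|>1/2)$ for every real $z$. So $\xi_1$ falls in any given interval of length $1$ with probability at most $1-1/(26\m)$. We apply Proposition \ref{kr} with $h=2n$ to $y_{k-1}=\Pi_{0,k-1}y_0+\sum_{j<k}\Pi_{j,k-1}\xi_j$. It yields $\P(|y_{k-1}|\le n)=O(n^{-1/2})$, uniformly in $k\in I_l$. By \eqref{basic},
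$$
H\,\E\sigma_l^2\le\frac4H\sum_{k\in I_l}\Big(K\,\P(|y_{k-1}|\le n)+\frac{K^2}{n^2}\Big)=O(n^{-1/4}).
$$
This completes the proof. \qed

\subsection{Proof of Theorem \ref{t1}}

Dividing $Y$, $f$, $\varpi$ and the $v_k$ by $\sqrt2\,\sigma_*$, we may assume that $\sigma_*^2=1/2$. Fix $\mu\in\Lambda$. The first step is the convexity argument of \cite[Proposition 3.2]{Be}. Since $J(\alpha)-\frac12|A_\alpha Y|^2$ is affine, the value of $J$ at the vertex $\mu$ is at least $J(\wh\alpha)+\frac12|A_\mu Y-\wh f|^2$. Also
$$
\sum_\lambda\wh\alpha_\lambda|A_\lambda Y-\wh f|^2+|A_\mu Y-\wh f|^2=\sum_\lambda\wh\alpha_\lambda|A_\lambda Y-A_\mu Y|^2 .
$$
Expanding the squares, we obtain
\begin{equation}\label{step1}
|\wh f-f|^2-|A_\mu Y-f|^2\le\sum_\lambda\wh\alpha_\lambda\Phi(A_\lambda-A_\mu)\le\max_\lambda\Phi(A_\lambda-A_\mu),
\end{equation}
where
$$
\Phi(B)=2\langle Y-f,BY\rangle-2\sum_lB_{ll}\sigma_l^2-\tfrac12|BY|^2 .
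$$
Each $B=A_\lambda-A_\mu$ is symmetric with $\|B\|_{\rm op}\le1$.

Take $u$ and $D$ from Section \ref{s6}, and write $Y=f+u+\rho$ with $\rho=\varpi+\eta-u$. Then
\begin{align*}
2\langle\rho,BY\rangle-\tfrac12|BY|^2
&\le3|\rho|\,|B(f+u)|+2|\rho|^2-\tfrac12|B(f+u)|^2\\
&\le11|\rho|^2-\tfrac14|B(f+u)|^2 ,
\end{align*}
and $2\langle u,B\rho\rangle\le\frac18|Bu|^2+8|\rho|^2$. Consequently $\Phi(B)\le19|\rho|^2+Z_1+Z_2+Z_3$, where
\begin{align*}
Z_1&=\langle u,(2I-B/2)Bf\rangle-\tfrac14|Bf|^2,\\
Z_2&=2\langle u,Bu\rangle-2\tr(BD)-\tfrac18|Bu|^2,\\
Z_3&=2\sum_lB_{ll}\,(T_l\wedge1-\sigma_l^2).
\end{align*}
As $|(2I-B/2)Bf|\le\frac52|Bf|$, the first part of Proposition \ref{p5} gives $\E e^{2Z_1/25}\le1$. Inequality \eqref{quad} with $A=B/17$ reads $\E e^{Z_2/68}\le1$. Proposition \ref{p4} gives $\E\max_\lambda Z_3\le2\ln\nu+3\kappa$ and $\E|\rho|^2\le2\E|\varpi|^2+\kappa$. By \eqref{max}, the expectation of the right side of \eqref{step1} is at most
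$$
\Big(\frac{25}2+68+2\Big)\ln\nu+22\kappa+38\,\E|\varpi|^2
\le\frac{165}2\ln\nu+88\,\m\,\E\sum_kv_k^4+38\,\E|\varpi|^2 .
$$
Returning to the original scale and minimizing over $\mu$ proves the theorem. \qed

\subsection{Proof of Theorem \ref{t2}}

The function $\bar S=\sum_lf_l\mathbf 1_{\Delta_l}$ is the orthogonal projection of $S$ on the step functions. Thus, for every $z\in\mathbb R^d$,
\begin{equation}\label{pyth}
\Big\|\sum_lz_l\mathbf 1_{\Delta_l}-S\Big\|^2=\frac{|z-f|^2}d+\|\bar S-S\|^2 .
\end{equation}
By \eqref{basic}, Theorem \ref{t1} applies with $\sigma_*^2=2/H$. We divide its inequality by $d$ and add $\|\bar S-S\|^2$ to both sides. The remainder becomes
$$
\frac{330\ln\nu}{dH}+\frac{22\,\m H}d\,\E\sum_kv_k^4+\frac{38}d\,\E|\varpi|^2 ,
$$
which is at most $\mathbf B_n/n$ by Proposition \ref{p2}. This bound does not depend on $p$, and $\sup_p\min_\lambda\le\min_\lambda\sup_p$. The robust inequality follows. \qed

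\medskip
We record a bound for the two remaining proofs. For a trigonometric smoother, $(A_\lambda^2)_{ll}=|\lambda|^2/d$. The $\eta_l$ are centered and uncorrelated with variances $\E\sigma_l^2$, and $\|\bar S-S\|^2\le V_n(S)/d^2$. So \eqref{pyth} and Proposition \ref{p2} give, for $0<\ve\le1$,
\begin{equation}\label{lin}
\cR_p(\wh S_\lambda,S)\le(1+\ve)\Big(\frac{|f-A_\lambda f|^2}d+\frac{|\lambda|^2}{d^2}\sum_l\E\sigma_l^2\Big)
+\frac C\ve\Big(\frac{V_n(S)}n+\|S\|^2\e_n\Big).
\end{equation}
For $j\ge1$ we put $\phi_j(x)=\sqrt2\cos2\pi jx$ and $\phi_{-j}(x)=\sqrt2\sin2\pi jx$. Then
\begin{equation}\label{orth}
\sum_{k=1}^n\phi_i(k/n)\phi_j(k/n)=n\mathbf 1_{\{i=j\}},\qquad 0<|i|,|j|<n/2 .
\end{equation}
The means of $\phi_j$ over the cells $\Delta_l$ form a discrete sinusoid of frequency $|j|$. If $|j|<d/2$ and $\lambda(j)=1$, this vector is fixed by $A_\lambda$.

\subsection{Proof of Theorem \ref{t3}}

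Let $M\ge8$ be an integer to be chosen below, let $\nu_0=M$, and put
$$
k_*=\min\big([\ln\nu/\ln M],\ [c_1n^{1/3}]\big),\qquad h^2=\frac{\ln M}{8n}.
$$
Consider the $M^{k_*}\le\nu$ functions $S=h\sum_{i=1}^{k_*}\phi_{j_i}$ with $(i-1)M<j_i\le iM$. They satisfy $|S|_*\le\sqrt2\,k_*h$ and $\|\dot S\|^2\le(2\pi M)^2k_*^3h^2$. We take $c_1=c_1(M)$ small and $n_0=n_0(M)$ large. Then $k_*\ge1$, $Mk_*<d/2$, $|S|_*\le1/2$ and $\|\dot S\|\le1$.

To each $S$ we associate the weight $\lambda$ equal to one at $\pm j_1,\dots,\pm j_{k_*}$ and to zero elsewhere. Then $A_\lambda f=f$ and $|\lambda|^2=2k_*$. By \eqref{lin} with $\m=3$ and $\ve=1$, we have $\cR_{p_0}(\wh S_\lambda,S)\le C_0k_*/n$, where $C_0$ does not depend on $M$.

Under each of these functions $\E y_k^2\le4/3$. If $S$ and $S'$ differ only in the index $j_i$, then by \eqref{orth} their Kullback divergence satisfies
$$
\frac12\sum_k(S-S')^2(k/n)\,\E_{p_0,S}\,y_{k-1}^2\le\frac43nh^2=\frac{\ln M}6 .
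$$
Let the indices be independent and uniform. By Fano's lemma, any rule for recovering $j_i$ errs with probability at least $1-1/6-\ln2/\ln M\ge1/2$, even if the other indices are known. We apply this to the rule that picks the $h\phi_j$ nearest to the projection of $\wt S$ on the span of the $i$th group of frequencies. When this rule errs, the squared loss in that span is at least $h^2/2$. Summing over $i$, the average risk of $\wt S$ is at least $k_*h^2/4=k_*\ln M/(32n)$.

Choose $M$ with $\ln M\ge64C_0$. The supremum in the theorem is then at least $k_*\ln M/(64n)$, which has the required order. \qed

\subsection{Proof of Theorem \ref{t4}}

Write $\gamma_*=\gamma_*(S_0)$ and
$$
\Psi(t)=\frac r{(2\pi t)^{2\beta}}+\frac{4\beta^2\gamma_*t}{(\beta+1)(2\beta+1)},\qquad t>0 .
$$
A direct computation shows that $\inf_t\Psi(t)=\mathbf l_*$. If $\gamma_*>0$, the minimizer $t_*$ satisfies
\begin{equation}\label{tstar}
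r=\frac{2\beta\gamma_*t_*(2\pi t_*)^{2\beta}}{(\beta+1)(2\beta+1)},\qquad
\mathbf l_*=\frac{2\beta\gamma_*t_*}{\beta+1}.
\end{equation}

\paragraph{Upper bound.}
It suffices to bound the risk along arbitrary sequences $p_n\in\cP$ and $S_n\in U_{\delta_n}$ with $\delta_n\to0$. The norms $\|S_n\|$ and $\|\dot S_n\|\le\|S_n^{(\beta)}\|$ are bounded, so $\mathbf B_n=O(\ln n)$. Fix $t>0$, and let $\omega=[tn^{1/(2\beta+1)}]=o(d)$ and $\lambda=\lambda_{\beta,\omega}$. For large $n$ this weight belongs to the family, and
$$
|\lambda|^2=(1+o(1))\frac{4\beta^2\omega}{(\beta+1)(2\beta+1)} .
$$
For $|j|\le d/2$, the concavity and monotonicity of the sine on $[0,\pi/2]$ give
$$
1-\lambda(j)\le\min(1,|j|/\omega)^\beta\le\Big|\frac{\sin(\pi j/d)}{\sin(\pi\omega/d)}\Big|^\beta .
$$
For $G\in W_\beta$, let $\bar G\in\mathbb R^d$ be the vector of its cell means. Let $\nabla$ be the cyclic difference operator, whose eigenvalues have moduli $2|\sin(\pi j/d)|$. The vector $\nabla^\beta\bar G$ consists of the cell means of the $\beta$th difference of $G$ with step $1/d$. Hence $d^{-1}|\nabla^\beta\bar G|^2\le d^{-2\beta}\|G^{(\beta)}\|^2$, and
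\begin{equation}\label{bias}
\frac{|\bar G-A_\lambda\bar G|^2}d\le\frac{\|G^{(\beta)}\|^2}{(2d\sin(\pi\omega/d))^{2\beta}}
=(1+o(1))\frac{\|G^{(\beta)}\|^2}{(2\pi\omega)^{2\beta}} .
\end{equation}
Choose a trigonometric polynomial $G_0$ with $\|S_0^{(\beta)}-G_0^{(\beta)}\|\le\ve$. For large $n$ we have $A_\lambda\bar G_0=\bar G_0$. So the bias of $S_n$ is bounded by \eqref{bias} with $G=S_n-G_0$, where $\|G^{(\beta)}\|\le\sqrt r+\ve$. We combine Theorem \ref{t2}, \eqref{lin} and Proposition \ref{p3}, and let $\ve\to0$. This gives
$$
\limsup_{n\to\infty}n^{2\beta/(2\beta+1)}\cR_{p_n}(\wh S_*,S_n)\le\Psi(t),
$$
and \eqref{up} follows.

\paragraph{Lower bound.}
We may assume that $\gamma_*>0$. We use the van Trees inequality, as in \cite{BL,ABP2}. The additional difficulty is to keep the Fisher information under control after explosive periods. Fix $0<t<t_*$ and put $r_t=r(t/t_*)^{2\beta+1}<r$. Take $\ve\in(0,1/2)$ so small that
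\begin{equation}\label{eps}
\ve|S_0|_*<\delta,\qquad \ve\|S_0^{(\beta)}\|+\sqrt{r_t}<\sqrt r ,
\end{equation}
and set $S_1=(1-\ve)S_0$.

\emph{Step 1: an open set on which the past is forgotten.}
In every connected component of $\{x\in[0,1]:|S_0(x)|<1\}$ that contains a zero of $S_0$, mark the leftmost zero. By uniform continuity there are finitely many marked points. Let $Z$ consist of those in $(0,1)$, and let $z(x)$ be the largest point of $Z\cup\{0\}$ not exceeding $x$. We claim that
\begin{equation}\label{neg}
\int_u^x\ln|S_0|\le0\qquad\text{for } x\in D_{S_0},\quad z(x)\le u<x,
\end{equation}
the value $-\infty$ being allowed. If $[u,x]$ contains no zero, this is the definition of $D_{S_0}$. Otherwise let $z'$ be the last zero in $[u,x]$. Then $\int_{z'}^x\ln|S_0|\le0$, by passage to the limit in the definition. The marked point of the component containing $z'$ is at most $z(x)\le u$. Hence $|S_0|<1$ on $[u,z']$, and \eqref{neg} follows.

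For $\theta>0$ define the continuous function
$$
L_\theta(u,x)=\int_0^1\ln\big(|S_1(u+s(x-u))|+\theta\big)\,ds .
$$
Let $O$ be the set of $x\in(0,1)\setminus Z$ such that $\max_{z(x)\le u\le x}L_\theta(u,x)<0$ for some $\theta>0$. The set $O$ is open, and $|S_1|<1$ on $O$. If $x\in D_{S_0}$ and $z(x)\le u\le x$, then by \eqref{neg} and $|S_0(x)|\le1$ the value $L_\theta(u,x)$ decreases, as $\theta\downarrow0$, to a limit not exceeding $\ln(1-\ve)$. By compactness of $[z(x),x]$ we conclude that $O\supset D_{S_0}\setminus Z$.

Suppose now that $S_n\to S_1$ uniformly, that $S_n(\lceil nz\rceil/n)=0$ for all $z\in Z$, and that $k=k_n$ satisfies $k/n\to x\in O$. Then
\begin{equation}\label{var}
\E_{p_0,S_n}\,y_k^2=\Pi_{0,k}^2\,y_0^2+\sum_{j=1}^k\Pi_{j,k}^2\longrightarrow\frac1{1-S_1^2(x)} .
\end{equation}
Indeed, take the $\theta$ associated with $x$. For large $n$ we have $|S_n(i/n)|\le|S_1|+\theta$ on $[(i-1)/n,i/n]$, for all $i$. So there is $c>0$ such that
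$$
|\Pi_{j,k}|\le\exp\big((k-j)L_\theta(j/n,k/n)\big)\le e^{-c(k-j)}\qquad\text{for } nz(x)\le j\le k .
$$
For $j<nz(x)$ the product has a zero factor. Dominated convergence gives \eqref{var}.

\emph{Step 2: the prior.}
For $z\in Z$, fix a smooth periodic function $\psi_z$ equal to one near $z$ and to zero near the other points of $Z$. Put
$$
S_{1,n}=S_1-\sum_{z\in Z}S_1(\lceil nz\rceil/n)\,\psi_z .
$$
For large $n$ this function vanishes at the points $\lceil nz\rceil/n$. Moreover $S_{1,n}-S_1$ tends to zero uniformly with all its derivatives. Since $\int_O(1-S_1^2)\ge\gamma_*$, there is a smooth function $w$ with compact support in $O$ such that
$$
w^2\le(1-\ve)(1-S_1^2)\ \text{ on } O,\qquad \|w\|^2=(1-2\ve)\gamma_* .
$$
Let $\omega=tn^{1/(2\beta+1)}$, $\mathcal J=\{j\in\mathbb Z:\ve\omega\le|j|<\omega\}$ and $\kappa_j=|\omega/j|^\beta-1$. Let the $\zeta_j$ be i.i.d.\ with mean zero, variance one, and a smooth compactly supported density with Fisher information at most $1+\ve$. Such a density is obtained by smoothly cutting off and rescaling the normal one. We set
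$$
S_\vartheta=S_{1,n}+wT,\qquad T=\sum_{j\in\mathcal J}\vartheta_j\phi_j,\qquad \vartheta_j=\sqrt{\kappa_j/n}\;\zeta_j .
$$
Uniformly over the support of the prior,
\begin{equation}\label{size}
|T|_*=O(\omega/\sqrt n)=o(1),\qquad \|T^{(i)}\|^2=O(\omega^{2i+1}/n),\quad 0\le i\le\beta .
\end{equation}
By the Leibniz rule, $\|(wT)^{(\beta)}\|\le\|wT^{(\beta)}\|+o(1)$. Using $\phi_j^2+\phi_{-j}^2=2$ and \eqref{tstar}, we find
$$
\E\|wT^{(\beta)}\|^2=\frac{\|w\|^2}n\sum_{j\in\mathcal J}(2\pi j)^{2\beta}\kappa_j\le r_t+o(1).
$$
The variable $\|wT^{(\beta)}\|^2$ is a quadratic form in the $\zeta_j$. Its matrix has size $O(\omega)$ and operator norm $O(\omega^{2\beta}/n)=O(1/\omega)$, so its variance is $O(1/\omega)$. By \eqref{eps} and Chebyshev's inequality, $\P(S_\vartheta\notin U_\delta)\to0$.

\emph{Step 3: the Bayes risk.}
The function $w$ vanishes near $Z$. By \eqref{size}, the limit \eqref{var} therefore holds along every sequence of functions from the supports of the priors. As the support of $w$ is a compact subset of $O$, for large $n$ we have
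$$
w^2(k/n)\,\E_{p_0,S_\vartheta}\,y_{k-1}^2\le1\qquad\text{for all $k$ and all $\vartheta$ in the support.}
$$
The Fisher information matrix for $\vartheta$ has entries $\sum_k(w^2\phi_i\phi_j)(k/n)\,\E_{p_0,S_\vartheta}y_{k-1}^2$. By \eqref{orth}, it is bounded above by $n$ times the identity. We apply Proposition \ref{vt} to the functional $w(x)T(x)$ and integrate over $x$. The Bayes risk of any estimator is then at least
$$
\|w\|^2\sum_{j\in\mathcal J}\frac1{n+(1+\ve)n/\kappa_j}
\ge\frac{\|w\|^2}{(1+\ve)n}\sum_{j\in\mathcal J}\big(1-|j/\omega|^\beta\big)
\ge\frac{1-2\ve}{1+\ve}\,\frac{2\gamma_*\omega}n\Big(\frac\beta{\beta+1}-\ve+o(1)\Big).
$$
By \eqref{size}, all the $S_\vartheta$ lie in a ball of $\mathbf L_2[0,1]$ with squared radius $O(\omega/n)$. Projecting an estimator on this ball does not increase its loss at any $S_\vartheta$. After projection, the event $\{S_\vartheta\notin U_\delta\}$ contributes $o(\omega/n)$ to the Bayes risk. Thus the left side of \eqref{low} is at least
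$$
\frac{1-2\ve}{1+\ve}\;2\gamma_*t\,\Big(\frac\beta{\beta+1}-\ve\Big).
$$
Letting $\ve\to0$ and then $t\uparrow t_*$, we obtain $\mathbf l_*$ by \eqref{tstar}. \qed

\appendix
\section{Appendix}

\subsection{Truncated second moments}

\begin{lemma}\label{trunc}
Let $\E X=0$, $\E X^2=1$ and $M\ge16$. Then, for every real $x$,
$$
\E\min\big((x+X)^2,M\big)\ge1-2\,\E X^4/M .
$$
\end{lemma}

\begin{proof}
Let $x^2\le M/2$. We use $\min(z,M)\ge z-z^2/(4M)$ and $(x+X)^4\le8x^4+8X^4$. The expectation is at least $1+x^2-2x^4/M-2\E X^4/M$, which proves the claim in this case. If $x^2>M/2$, then $(x+X)^2\ge M/8$ on the event $\{X^2\le M/8\}$, whose probability is at least $1-8/M$. The expectation is then at least $M/8-1\ge1$.
\end{proof}

\subsection{Skorokhod embedding}

The following is contained in \cite[Section 37]{Bi}.

\begin{proposition}\label{sk}
Let $p\in\cP$. There are a Brownian motion $W$ and stopping times $0=t_0\le t_1\le\cdots$ with the following properties. The pairs $(W_{t_k}-W_{t_{k-1}},\,t_k-t_{k-1})$ are identically distributed, and the $k$th pair is independent of the past at time $t_{k-1}$. The variable $W_{t_1}$ has law $p$, $\E t_1=1$ and $\E t_1^2\le4\m$.
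\end{proposition}

\subsection{Kolmogorov--Rogozin inequality}

Put $\mathcal Q(X,h)=\sup_x\P(x\le X\le x+h)$. The next result is in \cite[Chapter 2]{Pe}.

\begin{proposition}\label{kr}
For independent $X_1,\dots,X_k$ and $h>0$,
$$
\mathcal Q\Big(\sum_jX_j,h\Big)\le C\Big(\sum_j\big(1-\mathcal Q(X_j,h)\big)\Big)^{-1/2}.
$$
\end{proposition}

\subsection{Van Trees inequality}

We use the following special case of the multivariate inequality of \cite{GL}.

\begin{proposition}\label{vt}
Consider the Gaussian model \eqref{model} with $S$ affine in a finite dimensional parameter $\vartheta$, and let $\mathcal I(\vartheta)$ be its Fisher information matrix. Let $\vartheta$ have a smooth compactly supported prior density with finite Fisher information matrix $\mathcal I_0$. Then, for any vector $h$ and any statistic $X$, under the joint law,
$$
\E\big(X-\langle h,\vartheta\rangle\big)^2\ge\big\langle h,(\E\,\mathcal I(\vartheta)+\mathcal I_0)^{-1}h\big\rangle .
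$$
\end{proposition}

\end{document}
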